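\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Op}{\operatorname{Op}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\ep}{\varepsilon}
\newcommand{\qed}{\hfill$\Box$\medskip}
\newcommand{\pf}[1]{\noindent{\it #1.}\ }
\newtheorem{defi}{Definition}[section]
\newtheorem{ex}[defi]{Example}
\newtheorem{con}[defi]{Condition}
\newtheorem{lem}[defi]{Lemma}
\newtheorem{theo}[defi]{Theorem}
\newtheorem{cor}[defi]{Corollary}

\title{Worst-case efficiency of estimating functions for discretely sampled reversible diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal martingale estimating functions for an ergodic diffusion are known to be efficient in the high frequency limit, one parametric model at a time. We study efficiency for all parameters at once, measured by the ratio of Godambe information to Fisher information. The diffusion is reversible, smooth and uniformly elliptic, with a dissipative Lipschitz drift, in any dimension. Parameters may act on the drift and the diffusion matrix in an arbitrary smooth way inside a given ball, and through a fixed finite-dimensional space outside it. At every sampling frequency, martingale estimating functions with a given finite base have worst-case efficiency zero. Polynomial ones combined with all functions of a single observation reach at most one half. Adding the time-reversed estimating functions removes the obstruction: with conditional moments up to order $N$, the worst-case loss of information tends to zero as $N\to\infty$, uniformly over sampling intervals in any bounded range. For each $N\ge2$ the worst-case loss has an explicit high frequency limit, which does not depend on the diffusion and is the same in all dimensions above one. This limit decays exponentially in $N$, and the exact base is the inverse square of the golden ratio.
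\end{abstract}

\section{Introduction}

The likelihood of a discretely observed diffusion is rarely available in closed form, and inference is therefore often based on a few conditional moments. The central question about such methods is how much information they discard. The answer should not rest on the sampling frequency being very high, since the frequency is seldom chosen by the statistician. Nor should it rest on the model having only a few parameters, since coefficients are often modelled by splines or other expansions with many terms.

We consider a stationary, reversible solution in $\R^d$ of
\begin{equation}\label{sde}
dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t,
\end{equation}
observed at the times $i\Delta$, $i=0,\dots,n$. It is the true member of a model with parameter $\theta$, which is estimated from a sum of terms $g(X_{(i-1)\Delta},X_{i\Delta};\theta)$. The martingale estimating functions of Bibby and S\o rensen (1995) and Kessler and S\o rensen (1999) have the form
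\begin{equation}\label{mef}
g(x,y;\theta)=\sum_{j} a_j(x)\,[f_j(y)-P^\theta_\Delta f_j(x)],
\end{equation}
where $P^\theta_\Delta$ is the transition operator. The finitely many functions $f_j$ form the {\it base}, and the weights $a_j$ are optimized as in Godambe and Heyde (1987).

S\o rensen (2024) proved that, for a scalar diffusion, two suitable base functions with optimal weights give rate optimal and efficient estimators as $\Delta\to0$, and he stated the multivariate version. This settled a conjecture from Jacobsen's (2001, 2002) theory of small $\Delta$-optimality. The efficiency bound is due to Gobet (2002), and Nguyen (2026) is a recent treatment of likelihood estimators in the same asymptotics. At a fixed $\Delta$, efficiency is approached when the base becomes complete; see Bibby, Jacobsen and S\o rensen (2010). These results concern one parametrization at a time. How small $\Delta$ must be, or how large the base, depends on the parameters in the model.

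We ask whether a fixed number of conditional moments can be nearly efficient for all parameters and all frequencies simultaneously. The parameters may act arbitrarily within a ball, which can be as large as we like, and through a fixed finite-dimensional space outside it. The true coefficients are assumed to be smooth, elliptic and dissipative.

For estimating functions of the form (\ref{mef}) the answer is negative: the worst-case efficiency is zero for every base and every $\Delta$. It becomes positive when the same moments are also used backwards in time. Consider the {\it two-sided} functions
\begin{equation}\label{two}
g(x,y)=\sum_{|k|\le N}\big[a_k(x)\,y^k+c_k(y)\,x^k\big],
\end{equation}
centred by their expectation. In a reversible model this expectation involves only the invariant density and the conditional moments that are needed for (\ref{mef}) with a polynomial base. Let $\ell_N(\Delta)$ be the largest fraction of the Fisher information that the best function (\ref{two}) loses for any parameter. We prove that
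\[
\lim_{N\to\infty}\ \sup_{0<\Delta\le\Delta_0}\ell_N(\Delta)=0\quad\text{for every }\Delta_0<\infty,
\]
and that
\[
\lim_{\Delta\to0}\ell_N(\Delta)=\ell_{N,d}\quad(N\ge2),\qquad
\lim_{N\to\infty}\ell_{N,d}^{1/N}=\Big(\frac{\sqrt5-1}{2}\Big)^2 .
\]
The constant $\ell_{N,d}$ is explicit and does not depend on $b$ or $\sigma$. The backward terms are needed. If only $c_0$ is kept, the worst-case loss is at least one half, however large $N$ is.

The mechanism is as follows. The score is a sum of contributions from all times between two observations. Those from the first half of the interval are smooth in the later observation, and those from the second half are smooth in the earlier one. Each half can be rough in the other variable. A finite base can approximate the first half uniformly, but not the second.

Several ingredients have a history. Moment conditions based on time reversal were introduced by Hansen and Scheinkman (1995). Kessler (2000) studied estimating functions of a single observation, and Kessler, Schick and Wefelmeyer (2001) the information in the marginal law. Greenwood and Wefelmeyer (1999) proved that symmetrized empirical estimators are efficient when nothing but reversibility is known. Forward and backward martingales are combined in the decomposition of Lyons and Zheng (1988). Closest in spirit is the spectral estimator of Gobet, Hoffmann and Rei\ss\ (2004), which uses the invariant law and one eigenpair of a symmetrized transition operator. It attains the optimal nonparametric rates for scalar diffusions at fixed $\Delta$, and Chorowski (2018) obtained optimal rates for the volatility at both high and low frequency. Those results are about rates, whereas ours compare the information itself.

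Section 2 introduces the conditions and the worst-case loss. Section 3 contains the negative results, and Section 4 the results on two-sided estimating functions. The proofs are collected in Section 5.

\section{Model, conditions and notation}

Put $v=\sigma\sigma^T$, and let $L=b\cdot\nabla+\frac12\sum_{ij}v_{ij}\partial_i\partial_j$ be the generator of (\ref{sde}). We use multi-index notation and write $\jb x=(1+|x|^2)^{1/2}$. A function is {\it moderate} if it is smooth, and it and all its derivatives are of polynomial growth. The following condition is assumed throughout.

\begin{con}\label{con}
\ \par
\noindent(1) The coefficients are smooth. The function $v$ and all derivatives of $b$ and $v$ of order at least one are bounded, and $v$ is uniformly positive definite.

\noindent(2) There are $C,c>0$ such that $x\cdot b(x)\le C-c|x|^2$.

\noindent(3) The diffusion is reversible with respect to its invariant density $\mu$.
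\end{con}

For $d=1$, part (3) follows from the other two. By (2), $\mu$ has moments of all orders. By (3), $\nabla\log\mu=v^{-1}(2b-\operatorname{div}v)$, which is moderate. Hence $\sqrt\mu$ is a Schwartz function.

Let $P_t$ be the transition operator and $p_t(x,y)$ its Lebesgue density. The law $Q$ of $(X_0,X_\Delta)$ has the symmetric density $\mu(x)p_\Delta(x,y)$. Norms and distances of functions of $(x,y)$ are those of $L^2(Q)$.

At the true value, a real parameter is described by the derivative of the generator,
\[
A=\partial_\theta L_\theta=\sum_{1\le|k|\le2}a_k\,\partial^k .
\]
The first order coefficients come from the drift and the second order ones from the diffusion matrix. We call $A$ a {\it direction}. By Duhamel's formula, the corresponding score $\partial_\theta\log p_\Delta$ is
\begin{equation}\label{score}
S_A(x,y)=\frac1{p_\Delta(x,y)}\int_0^\Delta\!\!\int p_s(x,z)\,A_z\,p_{\Delta-s}(z,y)\,dz\,ds .
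\end{equation}
We take (\ref{score}) as the definition of $S_A$ for any operator of order at most two with moderate coefficients. The Fisher information per observation is $\|S_A\|^2$.

Fix an open ball $D$ and a finite-dimensional space $\mathcal V$ of moderate functions. Let $\mathcal A$ be the space of all directions with coefficients in $\mathcal V+C_c^\infty(D)$. No bound is placed on the derivatives of the coefficients in $D$, and the directions need not preserve reversibility. Lemma \ref{stab} shows that $S_A\ne0$ for $A\in\mathcal A\setminus\{0\}$.

We next recall how information is assigned to an estimating function that is not a martingale. Let $g\in L^2(Q)$ be its value at the true parameter, with $Q(g)=0$. By Lemma \ref{spec}, $L$ has a spectral gap, so the equation $u-P_\Delta u=E(g(X_0,X_\Delta)\mid X_0=\cdot\,)$ has a solution in $L^2(\mu)$. Then
\[
\tilde g(x,y)=g(x,y)+u(y)-u(x)
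\]
is a martingale difference, and the added terms telescope. The asymptotic variance of the normalized estimating function is therefore $Q(\tilde g\tilde g^T)$. Its sensitivity is $Q(\tilde gS^T)$, where $S$ is the vector of scores. Its {\it Godambe information} is
\[
J(g)=Q(S\tilde g^T)\,Q(\tilde g\tilde g^T)^{-1}Q(\tilde gS^T),
\]
with a generalized inverse if necessary. Under the usual regularity and identifiability conditions, $J(g)^{-1}$ is the asymptotic covariance matrix of the estimator as $n\to\infty$ with $\Delta$ fixed; see Jacod and S\o rensen (2018). All our theorems compare $J(g)$ with $I=Q(SS^T)$.

Let $\mathcal G$ be a closed subspace of $L^2(Q)$ that either consists of martingale differences or contains all square integrable functions of $x$ alone and of $y$ alone. For centred $g\in\mathcal G$ we then have $\tilde g\in\mathcal G$, and the projection of a score on $\mathcal G$ is a martingale difference. Hence $J(g)$ is maximized over $\mathcal G$ by the projection of $S$, and the maximum is the covariance matrix of that projection. This leads to the following definition.

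\begin{defi}
The worst-case loss of the class $\mathcal G$ is
\[
\ell(\mathcal G,\Delta)=\sup_{A\in\mathcal A\setminus\{0\}}\frac{\dist(S_A,\mathcal G)^2}{\|S_A\|^2},
\]
and its worst-case efficiency is $1-\ell(\mathcal G,\Delta)$.
\end{defi}

Note that the estimating function is optimized separately for each direction. The supremum is unchanged if complex directions are allowed, because numerator and denominator both split over real and imaginary parts.

\subsection{Examples}

Let $\mathcal F_N$ be the closed subspace of functions in $L^2(Q)$ that are polynomials of degree at most $N$ in $y$, with coefficients depending on $x$. Let $\mathcal B_N$ be the same space with $x$ and $y$ interchanged.

The {\it polynomial martingale estimating functions} form the orthogonal complement of $\mathcal F_0$ in $\mathcal F_N$. For $N=2$ they are the quadratic estimating functions. Adding the {\it simple estimating functions} of Kessler (2000), which depend on one observation, gives the closure $\mathcal O_N$ of $\mathcal F_N+\mathcal B_0$.

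The {\it two-sided estimating functions} form the closure $\mathcal T_N$ of $\mathcal F_N+\mathcal B_N$. We put $\ell_N(\Delta)=\ell(\mathcal T_N,\Delta)$. In a reversible model, (\ref{two}) is made unbiased by subtracting
\[
\sum_{|k|\le N}\int[a_k(x)+c_k(x)]\,E_\theta(X_\Delta^k\mid X_0=x)\,\mu_\theta(x)\,dx .
\]
The number of conditional moments required does not depend on the number of weights or parameters. In a given model, the information of $\mathcal T_N$ is approached by optimally weighted moment estimators with weights $a_k,c_k$ in an increasing sequence of finite-dimensional spaces with dense union.

\section{Limits of martingale estimating functions}

In the first part of the next theorem the base is arbitrary. It may depend on the current state, on $\Delta$ and on the true diffusion, so eigenfunctions of $L$ are included.

\begin{theo}\label{neg}
Assume Condition \ref{con}, and let $\Delta>0$.

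(1) Let $f_1,\dots,f_m\in L^2(Q)$, and let $\mathcal M$ be the space of all square integrable functions
\[
\sum_{j=1}^m a_j(x)\big[f_j(x,y)-E(f_j(X_0,X_\Delta)\mid X_0=x)\big].
\]
Then $\ell(\mathcal M,\Delta)=1$.

(2) For every $N$, $\ell(\mathcal O_N,\Delta)\ge\frac12$.
\end{theo}

The directions used in the proof come from reversible models. In (1) the parameter is a rapidly oscillating change of coordinates, which is visible in a histogram of the data. In (2) it is a rapidly oscillating change of the diffusivity that leaves $\mu$ unchanged. Half of the information about it is in the way each observation affects the conditional law of its predecessor.

Thus the efficiency theorem of S\o rensen (2024) is not uniform over parameters, and no fixed finite enlargement of the base makes it so.

\section{Uniformly efficient estimating functions}

\begin{theo}\label{unif}
Assume Condition \ref{con}. For every $\Delta_0<\infty$,
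\[
\lim_{N\to\infty}\ \sup_{0<\Delta\le\Delta_0}\ell_N(\Delta)=0 .
\]
\end{theo}

The speed of this convergence may depend on the diffusion, $D$, $\mathcal V$ and $\Delta_0$, and we do not quantify it. At high frequency the dependence disappears, and the loss can be found exactly. For $\gamma>0$ and $n\ge0$ put
\[
R_n(\gamma)=\min_{\deg P\le n}\ \sum_{k\text{ even}}\Big(\frac{\gamma}{k+1}-P(k)\Big)^2\frac{\gamma^k}{k!},
\qquad
R_{-1}(\gamma)=\gamma\int_0^\gamma\frac{\sinh t}{t}\,dt .
\]
The minimum is over polynomials, and $R_{-1}$ is the value of the sum for $P=0$. Define
\begin{align}
\ell_{N,1}&=\sup_{\gamma>0}\ R_N(\gamma)\Big/\Big(\sinh\gamma+R_{-1}(\gamma)-\frac{(\gamma e^\gamma-\sinh\gamma)^2}{\gamma^2e^\gamma+\gamma\sinh\gamma}\Big),\label{l1}\\
\ell_{N,d}&=\max\Big\{\ell_{N,1},\ \sup_{\gamma>0}\frac{R_{N-2}(\gamma)}{R_{-1}(\gamma)}\Big\},\qquad d\ge2.\label{ld}
\end{align}

\begin{theo}\label{limit}
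Assume Condition \ref{con}. For every $N\ge2$,
\[
\lim_{\Delta\to0}\ell_N(\Delta)=\ell_{N,d}.
\]
\end{theo}

\begin{theo}\label{gold}
Let $\varrho=(\sqrt5-1)/2$. There is an absolute constant $C$ such that $\ell_{N,d}\le CN^4\varrho^{2N}$ for all $N\ge2$ and $d\ge1$. Moreover, $\ell_{N,d}^{1/N}\to\varrho^2$ as $N\to\infty$.
\end{theo}

\begin{ex}
{\em Take $N=2$, so that only conditional means and covariances are used. Numerical evaluation of (\ref{l1}) and (\ref{ld}) gives $\ell_{2,1}\approx0.09$ and $\ell_{2,d}\approx0.33$ for $d\ge2$. These values are not used in the proofs. For a scalar diffusion sampled at high frequency, the two-sided quadratic estimating function thus keeps about $91$ per cent of the information in the least favourable direction. The corresponding figure for the quadratic martingale estimating function is zero.}
\end{ex}

A bound that holds in all directions survives the elimination of nuisance parameters, however many there are.

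\begin{cor}\label{cor}
Assume Condition \ref{con} and $\ell=\ell_N(\Delta)<1$.

(1) In any finite-dimensional model with linearly independent directions in $\mathcal A$, the optimal estimating function in $\mathcal T_N$ satisfies $I^{-1}\le J^{-1}\le(1-\ell)^{-1}I^{-1}$.

(2) Let $\Phi$ be a linear functional on $\mathcal A$ with a finite semiparametric variance bound $V=\sup_{A\ne0}\Phi(A)^2/\|S_A\|^2$. Then there is a martingale difference $g\in\mathcal T_N$ with $Q(gS_A)=\Phi(A)$ for all $A\in\mathcal A$ and $\|g\|^2\le V/(1-\ell)$.
\end{cor}

Part (2) says that one class, of fixed degree $N$, contains a nearly efficient influence function for every such functional. The optimal functions are still martingale differences. They escape Theorem \ref{neg} because they do not come from a fixed finite base.

\section{Proofs and lemmas}

Throughout, $\ep=\sqrt\Delta\le\ep_0=\sqrt{\Delta_0}$. Unless otherwise stated, constants do not depend on $\ep$ or on the direction.

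\begin{lem}\label{spec}
The operator $L$ on $L^2(\mu)$ has compact resolvent, and its eigenfunctions are moderate. For every compact set there are finitely many eigenfunctions whose Taylor polynomials of degree two span all such polynomials at each point of the set.
\end{lem}

\pf{Proof} Let $\mathcal E$ be the Dirichlet form. Given $M$, Condition \ref{con} provides a power $V$ of $\jb x$ with $LV\le-MV$ outside some ball. If $g$ vanishes on that ball, then
\begin{equation}\label{hardy}
\mathcal E(g,g)\ge\mathcal E(g^2/V,V)\ge M\int g^2d\mu .
\end{equation}
As $M$ is arbitrary, a cut-off argument and Rellich's theorem give compactness.

Let $L\varphi=-\lambda\varphi$. Take $M>\lambda$, and take $C$ with $|\varphi|<CV$ on the closed ball. The function $g=(\pm\varphi-CV)^+$ satisfies
\[
\mathcal E(g,g)=\int(\pm\lambda\varphi+C\,LV)g\,d\mu\le\lambda\int g^2d\mu,
\]
so $g=0$ by (\ref{hardy}). Thus $\varphi$ is of polynomial growth. So are its derivatives, by differentiation of the stochastic flow and integration by parts in $\varphi=e^\lambda P_1\varphi$; see (\ref{mall}) below.

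The eigenfunction expansion of a function in $C_c^\infty$ converges in the domain of every power of $L$, and hence locally in $C^2$. This gives the last assertion at each point, and a finite covering completes the proof. \qed

For $x\in\R^d$ and $\ep\in[0,\ep_0]$, let $Z$ be the diffusion with drift $\ep b(x+\ep z)$ and diffusion matrix $v(x+\ep z)$, and let $q_t(z,z')$ be its transition density. For $\ep>0$ it is the rescaled process $(X_{\Delta t}-x)/\ep$. For $\ep=0$, $q_1(0,\cdot)$ is the $N(0,v(x))$ density, which we denote by $n_x$. The map
\[
(Ug)(x,\zeta)=g(x,x+\ep\zeta)\sqrt{\mu(x)q_1(0,\zeta)}
\]
is an isometry of $L^2(Q)$ onto $L^2(dx\,d\zeta)$. By reversibility, it turns the interchange of $x$ and $y$ into the substitution $(x,\zeta)\mapsto(x+\ep\zeta,-\zeta)$.

We use the following standard consequence of Malliavin calculus. The density $q_t$ is positive and smooth in $(x,\ep,z,z')$. If $\partial$ is a derivative of order $j$ in $(z,z')$ and of any order in $(x,\ep)$, then for every $r\ge1$
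\begin{equation}\label{mall}
\int\Big|t^{j/2}\frac{\partial q_t(z,z')}{q_t(z,z')}\Big|^rq_t(z,z')\,dz'\le C(1+|x|+|z|)^C,\qquad0<t\le1 .
\end{equation}
Indeed, the inverse Malliavin covariance of $Z_t$ is $O(1/t)$ in every $L^r$. In every Malliavin--Sobolev norm, the derivatives of $Z_t$ in $z$ are $O(1)$, and those involving $x$ or $\ep$ are $O(\sqrt t)$, with constants polynomial in $(x,z)$. Integration by parts costs $t^{-1/2}$ per derivative and represents $\partial q_t/q_t$ as a conditional expectation given $Z_t$. Jensen's inequality then gives (\ref{mall}). See Kusuoka and Stroock (1985), Nualart (2006, Chapter 2) and, for derivatives in a parameter, Gobet (2002).

Let $S_A^+$ be (\ref{score}) with the time integral restricted to $[0,\Delta/2]$. Let $A^*$ be the formal transpose of $A$ with respect to $\mu$. Reversibility and integration by parts give
\begin{equation}\label{split}
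S_A(x,y)=S_A^+(x,y)+S_{A^*}^+(y,x)=S_{A^*}(y,x).
\end{equation}
The next lemma describes $S^+$ when the coefficients are plane waves.

\begin{lem}\label{half}
For moderate $f$, $|k|\le2$ and $\xi\in\R^d$, put
\[
\Gamma_k^f(x,\ep,\xi;\zeta)=\jb\xi^2\sqrt{\frac{\mu(x)}{q_1(0,\zeta)}}\int_0^{1/2}\!\!\int e^{i\xi\cdot z}f(x+\ep z)\,q_s(0,z)\,\partial_z^kq_{1-s}(z,\zeta)\,dz\,ds .
\]
This function and its first derivatives in $\ep$ and $\xi$ are Schwartz functions of $(x,\zeta)$, with seminorms bounded uniformly in $\ep$ and $\xi$.
\end{lem}

\pf{Proof} Insert
\[
e^{i\xi\cdot z}=(1+s|\xi|^2)^{-2}(1-s\nabla_z^2)^2e^{i\xi\cdot z}
\]
and integrate by parts. Apart from the factor $\jb\xi^2$, the integrand in $s$ becomes
\begin{equation}\label{decay}
(1+s|\xi|^2)^{-2}\sqrt{\mu(x)q_1(0,\zeta)}\ E\big(e^{i\xi\cdot Z_s}\Psi\mid Z_0=0,\ Z_1=\zeta\big).
\end{equation}
The same form is obtained if we first differentiate in $x,\zeta,\ep$ or $\xi$ and multiply by a polynomial in $\zeta$. Here $\Psi$ is a polynomial in ratios $\partial q/q$ evaluated at $(0,Z_s)$, $(Z_s,Z_1)$ and $(0,Z_1)$, with coefficients of polynomial growth in $(x,Z_s,Z_1)$.

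Every $z$-derivative of $q_s$ comes with a factor $\sqrt s$, and $1-s\ge\frac12$. Hence, by (\ref{mall}), each moment of $\Psi$ is bounded by a polynomial in $x$. By Jensen's inequality, the $L^2(d\zeta)$ norm of (\ref{decay}) is at most $C\jb x^C\sqrt{\mu(x)}\,(1+s|\xi|^2)^{-2}$. The integral of the last factor over $s$ is $O(\jb\xi^{-2})$. Sobolev's inequality in $\zeta$ completes the proof. \qed

We need an elementary form of the semiclassical calculus (cf.\ Zworski, 2012). Let $F(x,\xi)$ take values in the bounded operators between two Hilbert spaces, and put
\[
\Op(F)e(x)=(2\pi)^{-d}\int e^{ix\cdot\eta}F(x,\ep\eta)\,\hat e(\eta)\,d\eta .
\]
Let $\mathcal S$ be the class of $F$ for which every $x^j\partial_x^lF$ is bounded, and Lipschitz in $\xi$ uniformly in $x$.

\begin{lem}\label{calc}
(1) On $L^2(dx)$, $\|\Op(F)\|\le C\max_{|l|\le d+1}\sup_{x,\xi}\jb x^{d+1}\|\partial_x^lF(x,\xi)\|$.

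(2) If $F,F'\in\mathcal S$, then $\Op(F)\Op(F')-\Op(FF')$ and $\Op(F)^*-\Op(F^*)$ are $O(\ep)$ in norm.

(3) Let $F_1,F_2\in\mathcal S$ act on the same finite-dimensional space, and let $\delta\ge0$. If $\|F_1(x,\xi)u\|^2\le\|F_2(x,\xi)u\|^2+\delta|u|^2$ for all $x,\xi,u$, then, as $\ep\to0$ and uniformly in $e$,
\[
\|\Op(F_1)e\|^2\le\|\Op(F_2)e\|^2+(\delta+o(1))\|e\|^2 .
\]
\end{lem}

\pf{Proof} Write $F(x,\xi)=\int e^{ix\cdot\eta}F_\eta(\xi)\,d\eta$. Then $\Op(F)=\int e^{ix\cdot\eta}F_\eta(-i\ep\partial)\,d\eta$, whose norm is at most $\int\sup_\xi\|F_\eta(\xi)\|\,d\eta$. This proves (1).

Moving a Fourier multiplier past $e^{ix\cdot\eta}$ shifts its argument by $\ep\eta$. The bound and the Lipschitz constant of $F_\eta$ decay rapidly in $\eta$, so (2) follows.

For (3), take $\delta'>\delta$ and put $H=F_2^*F_2-F_1^*F_1$. The matrix $G=(H+\delta')^{1/2}-\sqrt{\delta'}$ belongs to $\mathcal S$. Expand $\|(\Op(G)+\sqrt{\delta'})e\|^2\ge0$ using (2), and let $\delta'\downarrow\delta$. \qed

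We now define the size of a direction. Let $\omega$ be a power of $\jb x$ so large that, for $f\in\mathcal V$, the derivatives of $f/\omega$ up to order $d+3$ are bounded and integrable. For $A\in\mathcal A$ write
\[
\Delta\,\omega^{-1}A=\sum_{1\le|k|\le2}\alpha_k(\ep\partial)^k,\qquad
(\Delta\,\omega^{-1}A)^\dagger=\sum_{|k|\le2}\alpha_k^\dagger(\ep\partial)^k,
\]
where $\dagger$ denotes the transpose with respect to Lebesgue measure. Put
\[
\Lambda=1-\ep^2\nabla^2,\qquad e=e_A=\Lambda^{-1}(\alpha,\alpha^\dagger).
\]
We shall see that $\|e\|$, the norm in $L^2(dx)$, is equivalent to $\|S_A\|$.

The transpose of $e^{i\xi\cdot z}c(\partial)$, where $c$ is a polynomial, is $e^{i\xi\cdot z}c^\dagger(\partial)$ with $c^\dagger(w)=c(-w-i\xi)$. We identify polynomials with their coefficient vectors. Let $\Pi(\xi)$ be the orthogonal projection on the space of pairs $(c,c^\dagger)$ with $\deg c\le2$ and $c(0)=0$. Then $\Pi(-i\ep\partial)e=e$. Changing $\xi$ to $\xi'$ translates the argument of $c^\dagger$ by $i(\xi'-\xi)$, so $\Pi$ is Lipschitz on $\R^d$.

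Finally, let $s_{c,\xi}(\zeta)$ be the score (\ref{score}), at time one, of a Brownian motion with covariance $v(x)$ started at zero, in the direction $e^{i\xi\cdot z}c(\partial)$. Its dependence on $x$ is suppressed.

\begin{lem}\label{rep}
The following hold for $A\in\mathcal A$.

(1) For $B=A$ and $B=A^*$, every $j$ and $|l|\le1$,
$\ \|\jb x^j\jb\zeta^j\partial_\zeta^l\,US_B^+\|\le C_j\|e\|$.

(2) There is $\Sigma=\Sigma\Pi\in\mathcal S$ such that $\|US_A-\Op(\Sigma)e\|\le C\ep\|e\|$ and
\[
\Sigma(x,\xi)\,\jb\xi^{-2}(c,c^\dagger)=\omega(x)\sqrt{\mu(x)n_x}\ s_{c,\xi}
\]
whenever $\deg c\le2$ and $c(0)=0$.

(3) There is $\chi\in C_c^\infty$, independent of $A$ and $\ep$, with $\|e\|\le C\|\Lambda^{-1}\chi(\alpha,\alpha^\dagger)\|$.
\end{lem}

\pf{Proof} Fourier inversion of $\alpha_k(x+\ep z)$ gives
\[
US_A^+=\sum_k\Op(\Gamma_k^\omega)\Lambda^{-1}\alpha_k,
\]
where the symbols take values in $L^2(d\zeta)$. Put $f_l=\mu^{-1}\partial^l(\mu\omega)$. These functions are moderate, and $f_0=\omega$. Since $A^*=\mu^{-1}(\omega^{-1}A)^\dagger\mu\omega$, Leibniz' rule gives
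\[
US_{A^*}^+=\sum_k\sum_{j\le k}\binom kj\ep^{|k-j|}\Op(\Gamma_j^{f_{k-j}})\Lambda^{-1}\alpha_k^\dagger .
\]
Lemmas \ref{half} and \ref{calc}(1) now prove (1).

Interchanging $x$ and $y$ replaces a symbol $\Gamma$ by $e^{i\xi\cdot\zeta}\Gamma(x+\ep\zeta,\ep,\xi;-\zeta)$. By the same two lemmas, setting $\ep=0$ in all symbols changes the operators by $O(\ep)$, and the resulting symbols belong to $\mathcal S$. They are the two halves of the Brownian score, multiplied by $\omega\sqrt{\mu n_x}$. Adding them as in (\ref{split}) and composing with $\Pi$ proves (2).

The restrictions of the functions in $\mathcal V$ to the complement of $\bar D$ form a finite-dimensional space. Choose $\chi_1\in C_c^\infty(\bar D^c)$ such that multiplication by $\chi_1$ is injective on this space. Let $\chi=1$ near $\bar D\cup\operatorname{supp}\chi_1$. By the equivalence of norms in finite dimension,
\[
\|(1-\chi)(\alpha,\alpha^\dagger)\|\le C\|\alpha\|_{H^2(\bar D^c)}\le C\|\chi_1\alpha\|_{H^{-2}}\le C\|\chi\alpha\|_{H^{-2}}\le C\|\Lambda^{-1}\chi\alpha\| .
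\]
This proves (3). \qed

Let $\mathcal P_N$ be the polynomials of degree at most $N$, and put $\mathcal T_{N,\xi}=\mathcal P_N+e^{i\xi\cdot\zeta}\mathcal P_N$.

\begin{lem}\label{brown}
With norms in $L^2(n_x)$, the following hold for all $x$ and for $\deg c\le2$.

(1) The function $s_{c,0}$ is a polynomial of degree at most two.

(2) There is $\kappa_0>0$, independent of $x,\xi$ and $c$, with $\|s_{c,\xi}\|\ge\kappa_0\jb\xi^{-2}|(c,c^\dagger)|$.

(3) For $N\ge2$, the supremum of $\dist(s_{c,\xi},\mathcal T_{N,\xi})^2/\|s_{c,\xi}\|^2$ over $\xi\ne0$ and $c\ne0$ with $c(0)=0$ equals $\ell_{N,d}$.
\end{lem}

\pf{Proof} By a linear change of variables we may assume that $v(x)$ is the identity. The transform $g\mapsto\int g(\zeta)e^{w\cdot\zeta-w\cdot w/2}n_x(\zeta)\,d\zeta$ of Bargmann (1961) is unitary onto the space of entire functions with orthonormal basis $w^k/\sqrt{k!}$. Put $\lambda(w)=i\xi\cdot w-|\xi|^2/2$. Applying the Brownian semigroup to exponentials shows that
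\[
s_{c,\xi}\mapsto c\,E_\xi,\qquad E_\xi=\int_0^1e^{t\lambda}dt,\qquad\mathcal T_{N,\xi}\mapsto\mathcal P_N+e^\lambda\mathcal P_N .
\]
This gives (1).

The value $E_\xi(0)$ is of exact order $\jb\xi^{-2}$, and the derivatives of $E_\xi$ of order one and two at zero are $O(\jb\xi^{-2})$. Dividing the Taylor series of $cE_\xi$ by that of $E_\xi$ gives $|c|\le C\jb\xi^2\|s_{c,\xi}\|$. Since $s_{c,\xi}(\zeta)=e^{i\xi\cdot\zeta}s_{c^\dagger,\xi}(-\zeta)$, the same bound holds for $|c^\dagger|$. This proves (2).

For (3), rotate $\xi$ into the first coordinate axis. Both the space of scores and $\mathcal T_{N,\xi}$ split orthogonally according to the monomials in $w_2,\dots,w_d$. A monomial of degree $l\in\{0,1,2\}$ gives a problem in $w_1$ alone, with $\deg c\le2-l$ and with $N$ replaced by $N-l$. The condition $c(0)=0$ applies only when $l=0$, and only this case occurs for $d=1$.

Put $\gamma=|\xi|^2/4$ and $r=2t-1$. The inner product of $e^{t\lambda}$ and $e^{t'\lambda}$ is $e^{\gamma(rr'-1)}$. Thus $e^{t\lambda}\mapsto(r^k)_{k\ge0}$ extends to an isometry into $L^2$ of the Poisson law with mean $\gamma$. Differentiating at $t=0$ and $t=1$ shows that $\mathcal P_n+e^\lambda\mathcal P_n$ becomes the space $\mathcal K_n$ of sequences that are polynomials of degree at most $n$ on the even integers and, separately, on the odd integers. Moreover,
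\[
E_\xi\mapsto\frac{1_{\rm even}(k)}{k+1},\qquad\lambda E_\xi\mapsto2\cdot1_{\rm odd}(k),\qquad\lambda^2E_\xi\mapsto4k\,1_{\rm even}(k).
\]
For $l=2$ the largest ratio is therefore $R_{N-2}/R_{-1}$. For $l=1$ it is $R_{N-1}/R_{-1}$, which is not larger.

For $l=0$, the polynomial $c$ is a multiple of $\lambda+2\gamma$, so the scores are spanned by
\[
s_1=1_{\rm odd}+\frac\gamma{k+1}1_{\rm even},\qquad s_2=\gamma\,1_{\rm odd}+k\,1_{\rm even}.
\]
Here $s_2\in\mathcal K_N$ and $e^\gamma\dist(s_1,\mathcal K_N)^2=R_N$. The largest ratio is attained by the component of $s_1$ orthogonal to $s_2$. Since
\[
e^\gamma\|s_1\|^2=\sinh\gamma+R_{-1},\quad e^\gamma\langle s_1,s_2\rangle=\gamma e^\gamma-\sinh\gamma,\quad e^\gamma\|s_2\|^2=\gamma^2e^\gamma+\gamma\sinh\gamma,
\]
we obtain (\ref{l1}) and (\ref{ld}). \qed

The next lemma shows that the two halves of the score cannot nearly cancel.

\begin{lem}\label{stab}
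There is $C$ such that $\|e_A\|\le C\|S_A\|$ for all $A\in\mathcal A$ and $0<\Delta\le\Delta_0$.
\end{lem}

\pf{Proof} By Lemma \ref{brown}(2), we can apply Lemma \ref{calc}(3) with $F_1=\kappa_0\omega\sqrt\mu\,\Pi$ and $F_2=\Sigma$. With Lemma \ref{rep}(2) this gives
\[
\kappa_0^2\|\omega\sqrt\mu\,e\|^2\le\|S_A\|^2+o(1)\|e\|^2 .
\]
Since $\Lambda^{-1}\chi\Lambda-\chi$ is $O(\ep)$ in norm, Lemma \ref{rep}(3) gives $\|e\|\le C\|\chi e\|+C\ep\|e\|$. As $\omega\sqrt\mu$ is bounded below on the support of $\chi$, the lemma follows for $\Delta$ smaller than some $\Delta_1>0$.

Now let $\Delta\in[\Delta_1,\Delta_0]$, and let $L\varphi=-\lambda\varphi$. By (\ref{score}),
\[
E\big(S_A(X_0,X_\Delta)\varphi(X_\Delta)\mid X_0=\cdot\,\big)=\int_0^\Delta e^{-\lambda(\Delta-s)}P_sA\varphi\,ds .
\]
Because $\varphi$ is moderate, the squared $L^2(\mu)$ norm of the left side is at most $C\,Q(\jb x^jS_A^2)$ for some $j$. By Lemma \ref{rep}(1) and the Cauchy--Schwarz inequality, this is at most $C\|S_A\|\|e\|$. On the right side, $\int_0^\Delta e^{-\lambda(\Delta-s)-\lambda's}ds\ge c/(1+\lambda')$ for all $\lambda'\ge0$. The spectral theorem therefore gives, for any fixed $\chi'\in C_c^\infty$,
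\[
\|\chi'A\varphi\|^2_{H^{-2}}\le C\|(1-L)^{-1}A\varphi\|_{L^2(\mu)}^2\le C\|S_A\|\|e\| .
\]
By (\ref{split}), the same bound holds for $A^*\varphi$.

Take the eigenfunctions $\varphi_j$ of Lemma \ref{spec} for the support of $\chi$. Near this support, the coefficients of $A$ are linear combinations of the $A\varphi_j$ with fixed smooth multipliers, and likewise for $A^*$. The $\alpha_k^\dagger$ are smooth combinations of the coefficients of $A^*$. Hence $\|\chi(\alpha,\alpha^\dagger)\|_{H^{-2}}^2\le C\|S_A\|\|e\|$. Since $\ep$ is bounded away from zero, Lemma \ref{rep}(3) completes the proof. \qed

\pf{Proof of Theorem \ref{unif}} The set $K=\{f:\|\jb\zeta f\|+\|\nabla f\|\le1\}$ is compact in $L^2(d\zeta)$. The density $q_1(0,\cdot)$ has exponential moments, so polynomials are dense in its $L^2$ space. Hence
\[
\dist\big(f,\sqrt{q_1(0,\cdot)}\,\mathcal P_N\big)\downarrow0\qquad(N\to\infty).
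\]
This distance is upper semicontinuous in $(f,x,\ep)$. By Dini's theorem, its supremum $\eta_N(R)$ over $f\in K$, $|x|\le R$ and $\ep\in[0,\ep_0]$ tends to zero.

Project $US_A^+(x,\cdot)$ on $\sqrt{q_1(0,\cdot)}\,\mathcal P_N$ for each $x$. Lemma \ref{rep}(1) gives
\[
\dist(S_A^+,\mathcal F_N)\le C(\eta_N(R)+R^{-1})\|e\|,
\]
and the same holds for $S^+_{A^*}$. By (\ref{split}) and Lemma \ref{stab},
\[
\dist(S_A,\mathcal T_N)\le C(\eta_N(R)+R^{-1})\|S_A\| .
\]
Let first $N$ and then $R$ tend to infinity. \qed

\pf{Proof of Theorem \ref{limit}} We begin with the upper bound. For a vector $w=(w_k,w_k')_{|k|\le N}$ define
\[
T_\ep(x,\xi)w=\sqrt{\mu(x)q_1(0,\zeta)}\sum_{|k|\le N}(w_k+w_k'e^{i\xi\cdot\zeta})\zeta^k,\qquad T=T_0\in\mathcal S .
\]
If $w$ is a square integrable function of $x$, then
\[
U^{-1}\Op(T_\ep)w=\sum_k[w_k(x)+w'_k(y)]\,((y-x)/\ep)^k\in\mathcal T_N .
\]
By (\ref{mall}) and Lemma \ref{calc}(1), $\|\Op(T_\ep-T)\|=O(\ep)$.

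For $\eta>0$ put $F=(T^*T+\eta)^{-1}T^*\Sigma\in\mathcal S$. This is the solution of a penalized least squares problem, so for every vector $u$
\[
\|(\Sigma-TF)u\|^2\le\min_w\big(\|\Sigma u-Tw\|^2+\eta|w|^2\big).
\]
Fix $\delta\in(0,1)$. We bound the minimum in three cases.
\begin{itemize}
\item If $|x|>1/\delta$, take $w=0$. The residual is at most $C\delta|u|$.
\item If $|x|\le1/\delta$ and $|\xi|\le\delta$, Lemma \ref{brown}(1) gives $w$, with all $w_k'=0$, such that $Tw=\Sigma(x,0)u$. The residual is again at most $C\delta|u|$.
\item If $|x|\le1/\delta$ and $|\xi|>\delta$, take the unpenalized minimizer. By Lemma \ref{brown}(3), the squared residual is at most $\ell_{N,d}\|\Sigma u\|^2$. On this set $T^*T$ is bounded below, since it is continuous, positive definite for $\xi\ne0$, and has a positive definite block diagonal limit as $|\xi|\to\infty$.
\end{itemize}
In all cases $|w|\le C_\delta|u|$. For $\eta$ small enough, it follows that
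\[
\|(\Sigma-TF)u\|^2\le\ell_{N,d}\|\Sigma u\|^2+C\delta^2|u|^2 .
\]
Approximate $S_A$ by $U^{-1}\Op(T_\ep)\Op(F)e$. Lemmas \ref{calc} and \ref{rep}(2) give
\[
\dist(S_A,\mathcal T_N)^2\le\ell_{N,d}\|S_A\|^2+(C\delta^2+o(1))\|e\|^2 .
\]
By Lemma \ref{stab}, and since $\delta$ is arbitrary, $\limsup_{\Delta\to0}\ell_N(\Delta)\le\ell_{N,d}$.

For the lower bound, fix $\xi\ne0$, a polynomial $c$ as in Lemma \ref{brown}(3), and a real $\chi\in C_c^\infty(D)$. Let $\Delta A=\chi(x)e^{i\xi\cdot x/\ep}c(\ep\partial)$. Lemma \ref{half} and (\ref{split}) give, as in the proof of Lemma \ref{rep},
\[
US_A=e^{i\xi\cdot x/\ep}\chi\sqrt{\mu n_x}\,s_{c,\xi}+O(\ep)\quad\text{in }L^2 .
\]
Take functions $H_{jl}\in C_c^\infty(\R^d)$, $|j|=|l|=N+1$, and define $\psi$ by
\[
\psi(x,y)\mu(x)p_\Delta(x,y)=\ep^{-d}\sum_{j,l}(\ep\partial_x)^j(\ep\partial_y)^l\Big[e^{-i\xi\cdot x/\ep}\chi(x)\mu(x)H_{jl}\Big(\frac{y-x}\ep\Big)\Big].
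\]
Integration by parts shows that $Q(\psi g)=0$ for all $g\in\mathcal T_N$. Hence $\dist(S_A,\mathcal T_N)\ge|Q(\psi S_A)|/\|\psi\|$. Put $h=\sum_{j,l}(-i\xi-\partial)^j\partial^lH_{jl}$. As $\ep\to0$, the quantities $Q(\psi S_A)$, $\|\psi\|^2$ and $\|S_A\|^2$ converge to the integrals of
\[
\int h\,s_{c,\xi}\,d\zeta,\qquad\int\frac{|h|^2}{n_x}\,d\zeta,\qquad\int|s_{c,\xi}|^2n_x\,d\zeta
\]
with respect to $\chi^2\mu\,dx$. Let the support of $\chi$ shrink to a point $x$. We obtain
\begin{equation}\label{dual}
\liminf_{\Delta\to0}\ell_N(\Delta)\ge\frac{|\int h\,s_{c,\xi}|^2}{\int|h|^2/n_x\ \cdot\int|s_{c,\xi}|^2n_x}.
\end{equation}

A function $g\in L^2(n_x)$ annihilates all such $h$ exactly when $(\partial-i\xi)^j\partial^lg=0$ for $|j|=|l|=N+1$. Since $\xi\ne0$, we can write $1=\pi_1+\pi_2$, with polynomials $\pi_1$ and $\pi_2$ vanishing to order $N+1$ at $i\xi$ and at $0$, respectively. For such $g$ we then have $\pi_1(\partial)g\in\mathcal P_N$ and $\pi_2(\partial)g\in e^{i\xi\cdot\zeta}\mathcal P_N$. So the annihilator is $\mathcal T_{N,\xi}$. The supremum over $h$ in (\ref{dual}) is therefore the ratio in Lemma \ref{brown}(3), and the theorem follows. \qed

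\pf{Proof of Theorem \ref{gold}} We use $1-\varrho^2=\varrho$ repeatedly. Put $\delta_n(\gamma)^2=e^{-\gamma}\gamma^{-2}R_n(\gamma)$. This is the squared distance from the sequence $\frac12\int_{-1}^1r^kdr$ to $\mathcal K_n$ in the Poisson space of the proof of Lemma \ref{brown}. To a sequence $(f_k)$ in that space associate the entire function $f(z)=\sum_kf_kz^ke^{-\gamma}\gamma^k/k!$. Its norm satisfies
\[
\|f\|_\gamma^2=\frac\gamma\pi\int_{\mathbb C}|f(z)|^2e^{\gamma(1-|z|^2)}\,d^2z,\qquad|f(z)|\le\|f\|_\gamma\,e^{\gamma(|z|^2-1)/2}.
\]
By duality,
\begin{equation}\label{quad}
\delta_{m-1}(\gamma)=\sup\Big\{\Big|\frac12\int_{-1}^1f\Big|:\ \|f\|_\gamma\le1,\ f\text{ vanishes to order }m\text{ at }\pm1\Big\}.
\end{equation}

{\it Upper bound.} Let $f$ be as in (\ref{quad}), and let $r\in(-1,1)$. Suppose that $\psi$ is holomorphic near the closed unit disc and $\psi(0)=r$. Suppose also that $\psi$ takes values in $\{1,-1\}$ at distinct points $t_j$ of the open disc. Jensen's formula for $f\circ\psi$ gives
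\begin{equation}\label{jensen}
|f(r)|\le\prod_j|t_j|^m\,\exp\big(\gamma(\|\psi\|_\circ^2-1)/2\big),
\end{equation}
where $\|\psi\|_\circ^2$ is the mean of $|\psi|^2$ over the unit circle.

We claim that there is such a $\psi$ with $\|\psi\|_\circ\le1$, $\psi(t_1)=1$, $\psi(t_2)=-1$ and $t_1t_2=-\varrho$. The Hardy functions vanishing at zero have reproducing kernel $t\bar t'/(1-t\bar t')$. For real $t_1,t_2$ let $G$ be the corresponding Gram matrix. The interpolant of least norm is rational, with poles outside the closed disc. It satisfies $\|\psi-r\|_\circ^2\le1-r^2$ if
\[
G-\begin{pmatrix}\beta&-1\\-1&1/\beta\end{pmatrix}\ge0,\qquad\beta=\frac{1-r}{1+r}.
\]
As $t_1$ runs through $(\varrho,1)$ with $t_2=-\varrho/t_1$, the ratio $G_{11}/G_{22}$ runs through $(0,\infty)$. Choose $t_1$ so that the ratio is $\beta^2$. Then $G_{11}=g\beta$ and $G_{22}=g/\beta$, where
\[
g=\frac{\varrho}{\sqrt{(1-t_1^2)(1-t_2^2)}}\ge\frac\varrho{1-\varrho}=1+\varrho .
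\]
Also $G_{12}+1=1/(1+\varrho)=\varrho$. The matrix above therefore has a positive diagonal and determinant $(g-1)^2-\varrho^2\ge0$. This proves the claim, and (\ref{jensen}) gives $|f(r)|\le\varrho^m$.

For large $\gamma$ we need a second bound. By symmetry, let $r\ge0$, and take $\psi(t)=r+t\sqrt{m/\gamma}$ and $t_1=(1-r)\sqrt{\gamma/m}$. Inequality (\ref{jensen}) remains true if $t_1\ge1$, and it gives
\[
|f(r)|^2\le\big(e\gamma(1-r)^2/m\big)^me^{-\gamma(1-r)}\le(2m/\gamma)^m .
\]
Thus $\delta_{m-1}(\gamma)^2\le\min\{\varrho^{2m},(2m/\gamma)^m\}$.

Consider any of the problems in one variable in the proof of Lemma \ref{brown}. Modulo the approximating space, $cE_\xi$ equals $c(w_*)E_\xi$, where $w_*=-i|\xi|/2$ is the zero of $\lambda$. By Lemma \ref{brown}(2), $|c(w_*)|\le C\jb\xi^4\|cE_\xi\|$, with an absolute constant. Hence
\[
\ell_{N,d}\le C\sup_\gamma\,(1+\gamma)^4\delta_{N-2}(\gamma)^2 .
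\]
Put $m=N-1$, and use the first bound for $\gamma\le8m$ and the second for $\gamma>8m$. For $m\ge4$ this gives $\ell_{N,d}\le CN^4\varrho^{2N}$. The remaining $N$ are covered by $\ell_{N,d}\le1$.

{\it Lower bound.} We construct a function for which (\ref{jensen}) is nearly sharp at $r=0$. Put
\[
\psi(t)=\frac{\sqrt\varrho\,t}{1-\varrho t^2},\quad H(t)=\frac{1+\varrho t^2}{1-\varrho t^2},\quad B(t)=\frac{\varrho-t^2}{1-\varrho t^2},\quad\kappa=\frac{2(1-\varrho^2)}{1+\varrho^2}.
\]
The function $t\psi'/\psi=H$ has positive real part for $|t|<\varrho^{-1/2}$, so $\psi$ is univalent there. The image $\Omega$ of the unit disc contains $[-1,1]$, and $\psi(\pm\sqrt\varrho)=\pm1$. This domain is a Neumann oval, a classical quadrature domain (Shapiro, 1992). Define $G$ on $\Omega$ by $G\circ\psi=Be^{\kappa H/2}$, and let
\[
u=\log|G|^2\ \text{ on }\Omega,\qquad u(z)=\kappa|z|^2\ \text{ elsewhere}.
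\]
We need three properties.

(a) {\it The function $u$ is subharmonic.} On $|t|=1$ we have $|B|=1$ and $|\psi|^2=\operatorname{Re}H=:P$, so $u$ is continuous. The radial derivatives there of $|\psi|^2$, $\operatorname{Re}H$ and $\log|B|^2$ are
\[
2P^2,\qquad\operatorname{Re}H^2-1=2P^2-4P/\kappa,\qquad4P,
\]
respectively. So $u$ is $C^1$ across $\partial\Omega$, and it is subharmonic on both sides.

(b) {\it We have $u(z)\le\kappa|z|^2$.} Let $s=|t|^2<1$ and $M=|1-\varrho t^2|^2$. Then
\[
\operatorname{Re}H-|\psi|^2=\frac{(1-s)(1+\varrho^2s)}M,\qquad1-|B|^2=\frac{(1-\varrho^2)(1-s^2)}M .
\]
Since $M\le(1+\varrho s)^2\le(1+s)(1+\varrho^2s)$, the second identity gives
\[
1+|B|^2\le\frac{(1+\varrho^2)(1+s)}{1+\varrho^2s}.
\]
Therefore
\[
-\log|B|^2\ge2\,\frac{1-|B|^2}{1+|B|^2}\ge\kappa\,(\operatorname{Re}H-|\psi|^2).
\]

(c) {\it For $z\in[-1,1]$ we have $0\le G(z)\le G(0)e^{-z^2/4}$, and $G(0)=\varrho e^{\kappa/2}$.} Let $z=\psi(t)$ and $y=t^2/(1-\varrho t^2)$. Then $z^2\le y\le1$ and $G(z)=\varrho e^{\kappa/2}(1-y)e^{\kappa\varrho y}$. Finally, $\kappa\varrho<3/4$.

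We use H\"ormander's (1965) theorem in one variable. If $\Phi-c|z|^2$ is subharmonic on $\mathbb C$ with $c>0$, then $\bar\partial w=h$ has a solution with
\[
\int|w|^2e^{-\Phi}\le\frac2c\int|h|^2e^{-\Phi},
\]
provided the right side is finite. Fix $\eta\in(0,\frac14)$ and put $\Phi=m(u+\eta|z|^2)$. Fix a small $a>0$ and $\chi\in C_c^\infty(\Omega)$ with $\chi=1$ on $|z|\le2a$. By (a), there is a solution of $\bar\partial w=G^m\bar\partial\chi$ with $\int|w|^2e^{-\Phi}\le Ce^{-4\eta ma^2}$. Then $f=\chi G^m-w$ is entire and $\int|f|^2e^{-\Phi}\le C$. Finiteness of this integral forces $f$ to vanish to order $m$ at $\pm1$.

Apply the mean value inequality, on discs of radius $1/m$, to the holomorphic function $f/G^m$. For large $m$ it gives
\[
|f/G^m|\le Cm\,e^{\eta mz^2/2}\ \text{ on }[-1,1],\qquad|f/G^m-1|\le Cm\,e^{-\eta ma^2}\ \text{ on }[-a,a].
\]
By (c), the integral of $f$ over $a\le|z|\le1$ is $O(mG(0)^me^{-ma^2/8})$. The integral over $[-a,a]$ is $(1+o(1))\int_{-a}^aG^m$, and $\int_{-a}^aG^m\ge cG(0)^m/m$. With $\gamma=m(\kappa+\eta)$, property (b) gives $\|f\|_\gamma^2\le Cme^\gamma$. By (\ref{quad}),
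\[
\delta_{m-1}(\gamma)^2\ge c\,m^{-3}\varrho^{2m}e^{-\eta m}.
\]
The sequence $s_1$ in the proof of Lemma \ref{brown} is bounded by $1+\gamma$, so $\ell_{N,d}\ge\gamma^2\delta_N(\gamma)^2/(1+\gamma)^2$. Take $m=N+1$, let $N\to\infty$, and then let $\eta\to0$. \qed

\pf{Proof of Theorem \ref{neg}} Fix a real, non-zero $\chi\in C_c^\infty(D)$. In both parts the frequency $\nu$ tends to infinity.

(1) Let $\eta=\nu^{-1}\chi(x)\sin(\nu x_1)$ and $A=[L,\eta\partial_1]\in\mathcal A$. Then
\[
\int_0^\Delta P_sAP_{\Delta-s}\,ds=P_\Delta\,\eta\partial_1-\eta\partial_1P_\Delta .
\]
By (\ref{mall}), it follows that in $L^2(Q)$
\[
S_A=-\partial_1\eta(y)-\eta(y)\partial_{y_1}\log p_\Delta-\eta(x)\partial_{x_1}\log p_\Delta=-\chi(y)\cos(\nu y_1)+O(1/\nu).
\]
Thus $\|S_A\|^2\to\frac12\int\chi^2d\mu>0$. For each $x$, the projection on $\mathcal M$ acts as a fixed projection of finite rank in $L^2(p_\Delta(x,\cdot))$. In that space $\chi(y)\cos(\nu y_1)$ tends weakly to zero. By dominated convergence, the projection of $S_A$ on $\mathcal M$ tends to zero in norm.

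(2) Let $Af=-i\nu\mu^{-1}\partial_1(\mu\chi e^{i\nu x_1}\partial_1f)$, so that $A^*=A$. The leading term of $A$ is $\nu^2e^{i\nu x_1}\chi\partial_1$. By Lemma \ref{half}, the other terms contribute $O(1/\nu)$ to $S_A^+$. With $s=t/\nu^2$, the leading term contributes
\[
e^{i\nu x_1}\int_0^{\nu^2\Delta/2}\frac{E\big(e^{i\nu(X_s-x)_1}\chi(X_s)\,\partial_1p_{\Delta-s}(X_s,y)\mid X_0=x\big)}{p_\Delta(x,y)}\,dt .
\]
For fixed $t$ the integrand converges pointwise to $e^{-tv_{11}(x)/2}\chi(x)\partial_{x_1}\log p_\Delta(x,y)$. It is bounded in $L^4(Q)$ by (\ref{mall}) and Jensen's inequality, so it converges in $L^2(Q)$. By (\ref{decay}), its $L^2(Q)$ norm is at most $C(1+t)^{-2}$. Dominated convergence and (\ref{split}) give
\[
S_A=e^{i\nu x_1}\rho(x,y)+e^{i\nu y_1}\rho(y,x)+o(1),\qquad\rho(x,y)=\frac{2\chi(x)}{v_{11}(x)}\,\partial_{x_1}\log p_\Delta(x,y).
\]
We have $\rho\ne0$, since otherwise $\chi\partial_1\varphi=0$ for every eigenfunction $\varphi$, contrary to Lemma \ref{spec}. By the Riemann--Lebesgue lemma, $\|S_A\|^2\to2\|\rho\|^2$.

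Take a real $h\in C_c^\infty(\R^{2d})$ with $\int h(x,y)\,dx=0$ for all $y$, and define $\psi$ by
\[
\psi\,\mu p_\Delta=(-i\nu)^{-N-1}\partial_{y_1}^{N+1}\big(e^{-i\nu y_1}h\big)=e^{-i\nu y_1}h+O(1/\nu).
\]
Then $Q(\psi g)=0$ for all $g\in\mathcal O_N$. Moreover,
\[
Q(\psi S_A)\to\iint h(x,y)\rho(y,x)\,dx\,dy,\qquad\|\psi\|\to\|h/(\mu p_\Delta)\| .
\]
The functions $h/(\mu p_\Delta)$ are dense in the orthogonal complement of $\mathcal B_0$. By reversibility, this complement contains $\rho(y,x)$. Hence $\liminf\dist(S_A,\mathcal O_N)^2\ge\|\rho\|^2$, which proves (2). \qed

\pf{Proof of Corollary \ref{cor}} Let $\bar S_A$ be the projection of $S_A$ on $\mathcal T_N$. Then
\[
(1-\ell)\|S_A\|^2\le\|\bar S_A\|^2\le\|S_A\|^2 .
\]
Applied to linear combinations of the directions of the model, this gives $(1-\ell)I\le J\le I$, and (1) follows. It also shows that $\bar S_A\mapsto\Phi(A)$ is a well-defined linear functional with squared norm at most $V/(1-\ell)$. Its Riesz representer in the closure of $\{\bar S_A:A\in\mathcal A\}$ is the function required in (2). \qed

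\end{document}
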